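\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm}

\newcommand{\cantell}{\mathit{CanTell}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Deciding Whether At Least One Can Tell: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tripakis and Rudie that the {\em at least one can tell} condition is decidable for regular languages. For a fixed alphabet and $n$ agents, with plant and specification given by deterministic automata with $p$ and $m$ states, the proof yields time $O(p^{n+1}m^{n+1})$, which is within their bound of $O(p^{n+2}m^{n+1})$. We also reprove that finite-state observers exist when the condition holds.
\end{abstract}

\section{Introduction}

When a system is watched by several agents that do not communicate, any verdict on its behavior has to come from the partial view of a single agent. The {\em at least one can tell} (OCT) condition of Tripakis and Rudie~\cite{TR} says that such a verdict is always available. Their main theorem is that OCT is decidable for regular languages, in time $O(p^{n+2}m^{n+1})$ over a fixed alphabet. Here $n$ is the number of agents, and $p$ and $m$ count the states of deterministic automata for the plant and the specification.

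In this note we prove that theorem directly from the definition. The original proof passes through two reformulations of OCT, and then tests two language inclusions by building automata for projections, inverse projections, intersections and complements. We replace all of this by one fact about words: a counterexample to OCT is a tuple of words that can be concatenated from at most $(n+1)|\Sigma|$ fixed tuples, where $\Sigma$ is the alphabet. One graph search therefore finds a counterexample if there is one, and the time bound is the size of the graph. The graph is of a kind that goes back to Tsitsiklis~\cite{Tsitsiklis} and to Rudie and Willems~\cite{RW}; our contribution is the short argument. We also recover the finite-state observers of~\cite{TR}. No result of that paper is used.

\section{Background}

\subsection{Preliminaries}

Let $\Sigma$ be a finite alphabet and let $\epsilon$ be the empty word. There are $n\ge1$ agents, and agent $i$ sees the letters of $\Sigma_i\subseteq\Sigma$. The {\em projection} $P_i:\Sigma^*\to\Sigma_i^*$ erases all other letters. We are given regular languages $K\subseteq L\subseteq\Sigma^*$, the specification and the plant. Words in $K$ are {\em good} and words in $L-K$ are {\em bad}.

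Let $A_K$ and $A_L$ be deterministic finite automata (DFAs) for $K$ and $L$, with $m$ and $p$ states. As in~\cite{TR}, their transition functions are total. Running them side by side gives a DFA whose state set $Q$ has $pm$ elements. We write $q_0$ for its initial state and $q\cdot\rho$ for the state it reaches from $q$ on the word $\rho$. A state in $Q$ is {\em good} if $A_K$ accepts there, and {\em bad} if $A_L$ accepts there and $A_K$ does not. Thus $\rho$ is good (bad) exactly when $q_0\cdot\rho$ is good (bad). Two words, or two states, are {\em opposite} if one is good and the other is bad.

\subsection{Previous work: the OCT condition}

The following is Definition~2 of~\cite{TR}, with its two symmetric clauses stated as one.

\begin{definition}[At Least One Can Tell]
\label{def_oct}
For $\rho\in L$, $\cantell(i,\rho)$ means that no word $\rho'$ opposite to $\rho$ has $P_i(\rho')=P_i(\rho)$. {\em OCT} holds if for every $\rho\in L$ there is an $i\in\{1,\dots,n\}$ with $\cantell(i,\rho)$.
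\end{definition}

\section{Counterexamples to OCT}

\subsection{Matched tuples}

\begin{definition}[Matched Tuple]
A tuple of words $(\rho_0,\rho_1,\dots,\rho_n)$ is {\em matched} if $P_i(\rho_i)=P_i(\rho_0)$ for $i=1,\dots,n$.
\end{definition}

Negating Definition~\ref{def_oct} gives:
\begin{equation}
\label{eq_neg}
\text{OCT fails}\iff\text{in some matched tuple, each of $\rho_1,\dots,\rho_n$ is opposite to $\rho_0$.}
\end{equation}
(The requirement $\rho_0\in L$ is automatic, because $\rho_0$ is opposite to $\rho_1$.)

We concatenate tuples coordinate by coordinate. The following tuples, at most $(n+1)|\Sigma|$ in number, are called {\em steps}:
\begin{itemize}
\item for each $a\in\Sigma$, the {\em shared step} $(a,P_1(a),\dots,P_n(a))$;
\item for each $i\ge1$ and $b\in\Sigma-\Sigma_i$, the {\em private step} with $b$ in coordinate $i$ and $\epsilon$ elsewhere.
\end{itemize}

\begin{lemma}
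\label{lem_steps}
A tuple is matched iff it is a concatenation of zero or more steps.
\end{lemma}
\begin{proof}
Steps are matched, and so are their concatenations, since $P_i(uv)=P_i(u)P_i(v)$. Conversely, let $(\rho_0,\dots,\rho_n)$ be matched. The shared steps for the successive letters of $\rho_0$ concatenate to
$$
\big(\rho_0,P_1(\rho_0),\dots,P_n(\rho_0)\big)=\big(\rho_0,P_1(\rho_1),\dots,P_n(\rho_n)\big).
$$
Now put back each letter that $P_i$ erased from $\rho_i$ by inserting a private step into this sequence of steps. The insertion affects only coordinate $i$, and it can place the letter anywhere in that coordinate, because no step contributes more than one letter to it.
\end{proof}

\subsection{Comparison with joint observability}

It is instructive, though not needed below, to see where this breaks down for {\em joint observability}, which is undecidable~\cite{TripakisIPL}. A counterexample to that condition is a pair of opposite words that agree under all projections at once. Pairs that agree in this way are closed under concatenation, but they need not have a finite set of generators. For $\Sigma_1=\{a\}$ and $\Sigma_2=\{b\}$, none of the pairs $(a^kb,\,ba^k)$ splits into shorter agreeing pairs, since every nonempty prefix of $ba^k$ contains $b$ and no proper prefix of $a^kb$ does.

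\section{Decidability, running time, finite-state observers}

\subsection{OCT decidability and running time}

The next theorem contains the main theorem of Tripakis and Rudie~\cite[Theorem~6]{TR}.

\begin{theorem}
\label{thm_main}
OCT is decidable for regular languages $K\subseteq L$. If $K$ and $L$ are given by DFAs with $m$ and $p$ states, it is decided by one search of a graph with $(pm)^{n+1}$ vertices and at most $(n+1)|\Sigma|$ edges out of each vertex. For fixed $\Sigma$ and $n$, this takes time $O(p^{n+1}m^{n+1})$.\footnote{The analysis in~\cite{TR} also treats $|\Sigma|$ as a constant. Fixing $n$ is only a convenience: deleting an agent whose subalphabet repeats that of another does not affect OCT, and at most $2^{|\Sigma|}$ agents remain after such deletions.}
\end{theorem}
\begin{proof}
Take $Q^{n+1}$ as the vertex set. For each vertex $(x_0,\dots,x_n)$ and each step $(u_0,\dots,u_n)$, draw an edge
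$$
(x_0,\dots,x_n)\longrightarrow(x_0\cdot u_0,\dots,x_n\cdot u_n).
$$
By Lemma~\ref{lem_steps}, the vertices reachable from $(q_0,\dots,q_0)$ are exactly the vertices $(q_0\cdot\rho_0,\dots,q_0\cdot\rho_n)$ with $(\rho_0,\dots,\rho_n)$ matched. So by~(\ref{eq_neg}), OCT fails iff in some reachable vertex each of $x_1,\dots,x_n$ is opposite to $x_0$. Breadth-first search decides this in time linear in the size of the graph.
\end{proof}

A further factor of $p$ can be saved by searching separately for counterexamples with $\rho_0$ good and with $\rho_0$ bad. A coordinate that must be good then needs to run only $A_K$. The two graphs have $m(pm)^n$ and $pm\cdot m^n$ vertices, so for fixed $\Sigma$ and $n$ the time is $O(p^nm^{n+1})$.

\subsection{Finite-state observers}

A {\em finite-state observer} for agent $i$ is a DFA over $\Sigma_i$ in which each state carries an output $Y$ (good), $N$ (bad) or $U$ (unknown). Its {\em answer} on $\rho\in L$ is the output of the state that it reaches on $P_i(\rho)$. The {\em correct verdict} on $\rho$ is $Y$ if $\rho$ is good and $N$ if $\rho$ is bad. The subset construction~\cite{HU}, applied once to $Q$, gives~\cite[Theorem~7]{TR}.

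\begin{theorem}
\label{thm_obs}
Let $K\subseteq L$ be given by DFAs with $m$ and $p$ states. Each agent $i$ has an observer with at most $2^{pm}$ states whose answer on $\rho\in L$ is the correct verdict if $\cantell(i,\rho)$ holds, and $U$ otherwise. In particular, if OCT holds, then on every $\rho\in L$ some observer gives the correct verdict and none gives the wrong one.
\end{theorem}
\begin{proof}
For $\sigma\in\Sigma_i^*$ let $S(\sigma)=\{q_0\cdot\rho\mid\rho\in\Sigma^*,\ P_i(\rho)=\sigma\}$. For $a\in\Sigma_i$, cutting a word just before its last letter from $\Sigma_i$ shows that
$$
S(\sigma a)=\{q\cdot au\mid q\in S(\sigma),\ u\in(\Sigma-\Sigma_i)^*\}.
$$
This depends only on $S(\sigma)$ and $a$, so the sets $S(\sigma)\subseteq Q$ are the states of a DFA that reaches $S(\sigma)$ on input $\sigma$. Give a set the output $Y$ if it contains a good state and no bad one, $N$ if it contains a bad state and no good one, and $U$ otherwise. For $\rho\in L$, the set $S(P_i(\rho))$ contains $q_0\cdot\rho$, and it contains an opposite state exactly when $\cantell(i,\rho)$ fails. The answer is therefore $U$ in that case and the correct verdict otherwise.
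\end{proof}

Conversely, suppose a function of $P_i(\rho)$, finite-state or not, never gives a wrong verdict on $L$. If it answers $Y$ or $N$ on $\rho\in L$, that verdict is correct for every word of $L$ with the same projection, so $\cantell(i,\rho)$ holds. Hence OCT is also necessary for the existence of local functions that never err and of which at least one always gives a verdict. This is the functional characterization in~\cite[Theorem~4]{TR}.

\section{Related Work}

The closest work is~\cite{TR}, which contains the only earlier proof of the theorem known to us. It negates OCT (Lemma~1 there), shows OCT equivalent to a condition DESOCT (Lemma~2), and shows DESOCT equivalent to the two inclusions $L\cap\bigcap_iP_i^{-1}(P_i(X))\subseteq X$ for $X=K$ and $X=L-K$ (Theorem~5). Each inclusion is then tested, and its cost estimated, through a chain of constructions on nondeterministic automata with $\epsilon$-transitions. Our~(\ref{eq_neg}) is the first of these stages, and the only one we keep. If the automata of~\cite{TR} are unfolded, their transitions correspond to shared and private steps. Proving Lemma~\ref{lem_steps} for words, before any automaton is involved, makes it unnecessary to build those automata or to appeal to closure properties for projections. The reformulations retain their own interest as a link to supervisory control.

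The idea of following several look-alike words in a product of automata is not ours. Tsitsiklis~\cite{Tsitsiklis} used it for observability and Rudie and Willems~\cite{RW} for co-observability, and the kinship with the latter is already pointed out in~\cite{TR}. Products with shared and private moves are standard in decentralized diagnosis; see Wang, Yoo and Lafortune~\cite{WYL} and Zhang~\cite{Zhang}. Cassez~\cite{Cassez} treats bounded-delay codiagnosability, a one-sided relative of OCT, with automata for projections and inverse projections much as in~\cite{TR}. Labeling a set of possible states by what its members agree on, as in Theorem~\ref{thm_obs}, is the idea behind the diagnosers of Sampath et al.~\cite{Sampath}. Our observers compute the same functions as those of~\cite{TR}, which are products of two determinized automata.

Decidability depends on how the local answers are combined. Yin~\cite{Yin} shows that the existence of local decision functions is undecidable for two agents whose binary answers are combined by exclusive-or.

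\section{Conclusions}

Every counterexample to OCT is a concatenation of shared and private steps. For regular languages given by DFAs, this fact reduces OCT to reachability in one explicit graph. It proves the decidability theorem of Tripakis and Rudie together with its time bound.

\end{document}
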